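# Variance of Cross-Validation Estimators of the Generalization Error for Discontinuous Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Markatou, Tian, Biswas and Hripcsak (2005) approximated the variance of cross-validation estimators for a four times differentiable loss function of a scalar sample mean. Their stated error is $O(n_1^{-2})$, where $n_1$ is the training size. We obtain an expansion that includes the terms of order $n_1^{-2}$, holds uniformly over splitting designs, allows vector and Hilbert space means, and does not require the loss to be continuous. For the 0–1 loss a new term of order $n^{-3/2}$ appears. It is governed by the fractional moment $E[Y^*\sqrt{n_1-Y}]$, where $Y$ and $Y^*$ are the overlaps of two training sets and of two test sets. It follows that, for regular classifiers and large $n$, two repetitions of 2-fold cross-validation have smaller variance than leave-one-out. We also prove that the mean squared error is minimized by a training size of order $n^{2/3}$, and we find the sharp constants.

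**Keywords:** classification, cross-validation, generalization error, moment approximation, variance

## 1. Introduction

Anyone who reports a cross-validated error must decide how many observations to train on, how many splits to use, and how the splits should overlap. All designs that test each observation equally often have the same variance to first order. A choice among them therefore rests on terms of higher order.

Markatou et al. (2005) approached the variance by moment approximation. Their Theorem 3.1 expresses it through the expected overlaps of the training sets and of the test sets. The proof expands the loss in a Taylor series. For the absolute error and the 0–1 loss they substitute smooth surrogates, and they leave the analysis of classification open.

In this paper we differentiate only expectations of the loss. This gives an expansion through order $n_1^{-2}$ that covers smooth losses, the absolute error and the 0–1 loss together (Theorem 3.1).

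The 0–1 loss turns out to behave differently from smooth losses. For $N$ independent repetitions of $k$-fold cross-validation of a regular classifier, Theorem 3.2 gives

$$\operatorname{Var}(\hat\mu)=\frac{\tau^2}{n}-\Big(1-\frac1N\Big)\frac{\kappa}{\sqrt{k-1}\;n^{3/2}}+O(n^{-2}),$$

uniformly in $N$ and $2\le k\le n$. The constant $\kappa$ is an explicit integral over the decision boundary. Balancing the gain in variance against the bias gives an optimal training size of order $n^{2/3}$ (Theorem 3.3).

Section 2 fixes the notation and reviews earlier results. Section 3 contains the approximations and their consequences. Section 4 gives examples and compares the formulas with exact calculations. Section 5 discusses the scope of the results. Two lemmas and the longest proof are in the appendices.

## 2. Framework and Related Work

### 2.1 The Framework and the Cross-Validation Estimator

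Let $Z_1,\dots,Z_n$ be independent copies of an observation $Z$. Let $X_i=\psi(Z_i)$ take values in a separable real Hilbert space $\mathcal H$ with norm $|\cdot|$. The rule fitted to a training set $S$ depends on the data through the mean $\bar X_S$. Its loss at $z$ is $L(\bar X_S,z)$, where $L$ is measurable. After translating the first argument of $L$, we may assume $EX=0$. Neither $L$ nor the distribution of $Z$ depends on $n$.

Write $m=n_1$ for the training size and $n_2=n-m\ge1$ for the test size. A *design* is a family $S_1,\dots,S_J$ of $m$-element subsets of $\{1,\dots,n\}$, fixed or random, and independent of the data. The cross-validation estimator is

$$\hat\mu=\frac1J\sum_{j=1}^J\hat\mu_j,\qquad \hat\mu_j=\frac1{n_2}\sum_{i\notin S_j}L(\bar X_{S_j},Z_i).$$

Under *complete random selection* the $S_j$ are independent and uniform. The *exhaustive* design uses each $m$-element subset once. For $k$-fold cross-validation we assume that $k$ divides $n$.

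Draw $j,j'$ independently and uniformly from $\{1,\dots,J\}$, allowing $j=j'$. Put

$$Y=\operatorname{Card}(S_j\cap S_{j'}),\qquad Y^*=\operatorname{Card}(S_j^c\cap S_{j'}^c),$$
$$D=m-Y=n_2-Y^*,\qquad r=Y/m,\qquad q=D/n_2 .$$

If $p_i$ is the fraction of splits that test observation $i$, then $EY^*=E\sum_ip_i^2$. With the imbalance $e=E\sum_i(p_i-n_2/n)^2$, we obtain

$$EY^*=\frac{n_2^2}{n}+e,\qquad EY=\frac{m^2}{n}+e,\qquad ED=\frac{mn_2}{n}-e. \tag{2.1}$$

The $k$-fold, repeated $k$-fold and exhaustive designs have $e=0$. We call a sequence of designs *nearly balanced* if $e(m^{-2}+n_2^{-2})=O(1/(nm))$.

### 2.2 Related Work

Nadeau and Bengio (2003) studied variance estimation under complete random selection. Afendras and Markatou (2019) used the approximation of Markatou et al. (2005) to choose the training size. They minimized the variance of a single split and obtained $n/2$ for a broad class of losses. Higher order comparisons of designs were made by Burman (1989) and, for least squares density estimation, by Arlot and Lerasle (2016).

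First order theory is well developed. Austern and Zhou (2020) and Bayle et al. (2020) prove central limit theorems, and the former include a 2-fold example with the 0–1 loss.

The closest recent work is O'Connell and Speiser (2026). They give an exact identity for general designs, in terms of Hoeffding components whose variances depend on $n$, and they truncate it under dominance conditions. The first two terms of our expansion (3.3) correspond to their first order formula. Under further conditions they find that a fixed number of fits is best spent on one run with many folds. Our Theorem 3.2 gives the opposite ordering for the 0–1 loss.

Nachum et al. (2025) treat the majority rule at a tie, and Pintelas (2026) treats regression in proportional dimension. Those regimes lie outside our assumptions.

Several ideas used below are known. Exact decompositions by overlap pattern appear in Fuchs and Krautenbacher (2014). Writing the covariance of two held-out losses as the mean of a product of increments is due to Kumar et al. (2013). Conditions like our Assumption 3 are standard for empirical processes (Andrews, 1994).

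Davison and Hall (1992) compared the variability of bootstrap and leave-one-out error rates. Efron and Tibshirani (1997) explained that resampling smooths the 0–1 loss. The rate $n^{-4/3}$ in Theorem 3.3 parallels the gain from kernel smoothing of a distribution function (Azzalini, 1981). Shao (1993) used training sizes $o(n)$ for a different purpose, consistent model selection. To our knowledge, the higher order expansion for discontinuous losses and the resulting optimal training size are new.

## 3. Moment Approximation for $\operatorname{Var}(\hat\mu)$

Define

$$R(u)=EL(u,Z),\qquad g(u,z)=L(u,z)-R(u).$$

Fix two training sets $S,S'$ with overlap $Y$ and means $U,U'$. Let $Z$ be an observation indexed in $S\setminus S'$, and $Z'$ one indexed in $S'\setminus S$. Write $X=\psi(Z)$ and $X'=\psi(Z')$. Let $Z^\circ$ be independent of both training sets.

**Proposition 3.1** If the losses are square integrable, the covariance of the two average test errors is

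$$T_1+2qT_2+\frac{Y^*}{n_2^2}T_3+q^2T_4, \tag{3.1}$$

where

$$T_1=\operatorname{Cov}(R(U),R(U')),\qquad T_2=E[R(U)g(U',Z)],$$
$$T_3=E[g(U,Z^\circ)g(U',Z^\circ)],\qquad T_4=E[g(U,Z')g(U',Z)].$$

The terms $T_2$ and $T_4$ are omitted when $D=0$. Moreover, $\operatorname{Var}(\hat\mu)$ is the expectation of (3.1) over $Y$.

**Proof:** The average test error for $S$ is $R(U)+n_2^{-1}\sum_{i\notin S}g(U,Z_i)$. A product containing $g(U,Z_i)$ has mean zero if its other factor does not involve $Z_i$. For $R(U')g(U,Z_i)$ this leaves the $D$ indices in $S'\setminus S$. For $g(U,Z_i)g(U',Z_{i'})$ it leaves the $Y^*$ pairs with $i=i'$, and the $D^2$ pairs with $i\in S'\setminus S$ and $i'\in S\setminus S'$. This proves (3.1). The last statement holds because the conditional mean of $\hat\mu$ given the design is constant. ∎

### 3.1 The Sample Mean Case

Put $V(u)=\operatorname{Var}L(u,Z)$ and $c(u)=E[Xg(u,Z)]$. We assume the following for some $\delta>0$. Derivatives are in the Fréchet sense, and $C$ denotes a constant that may change from line to line.

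**Assumption 1.** Either $\mathcal H$ is finite dimensional and $E|X|^4<\infty$, or $X$ takes values in a compact set. Also $|L(u,z)|\le G(z)(1+|u|^2)$, where $G\ge1$ and $EG(Z)^2<\infty$.

**Assumption 2.** On the ball $|u|<4\delta$, the functions $R$, $V$ and $c$ have bounded continuous derivatives up to orders 3, 2 and 2, respectively. For every bounded continuous real function $\phi$, the map $u\mapsto E[\phi(X)L(u,Z)]$ is continuously differentiable there.

**Assumption 3.** For $|u|\le2\delta$ and $0<\varepsilon\le\delta$,

$$E\Big[(1+|X|)^2\sup_{|h|\le\varepsilon}|L(u+h,Z)-L(u,Z)|\Big]\le C\varepsilon .$$

The supremum is replaced by a measurable majorant if necessary.

Assumptions 2 and 3 hold if $L$ has three continuous derivatives in $u$, with a square integrable envelope on the ball. They also allow jumps, since a jump that occurs with probability $O(\varepsilon)$ is compatible with Assumption 3.

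Derivatives written without an argument are evaluated at 0, and square brackets denote their action on vectors. Define the operator $M=c'$ and the variables

$$\ell=g(0,Z),\qquad \eta=R'[X],\qquad \zeta=R''[X,X]+E(R'''[X,X',X']\mid X).$$

The constants of the expansion are

$$V_0=E\ell^2,\qquad \alpha=E\eta^2,\qquad \beta=E\ell\eta,\qquad \tau^2=V_0+\alpha+2\beta,$$
$$\lambda=\tfrac12ER''[X,X],\qquad V_1=\tfrac12EV''[X,X],$$
$$A_1=E\eta\zeta,\qquad A_2=\tfrac12E(R''[X,X'])^2,$$
$$B_1=E\ell\zeta+ER'[c''[X,X]],\qquad B_2=2ER''[X,MX].$$

We also need the following measure of disagreement between two fits, which depends only on $m$ and $D$:

$$\Gamma_D=\tfrac12E\{g(U,Z^\circ)-g(U',Z^\circ)\}^2 .$$

The next three propositions are stated under Assumptions 1–3. Their remainders are uniform in $Y$ as $m\to\infty$.

**Proposition 3.2** We have $ER(U)=R(0)+\lambda/m+o(1/m)$, and

$$T_1=\frac{\alpha r}{m}+\frac{A_1r+A_2r^2}{m^2}+o(m^{-2}),\qquad T_3=V_0+\frac{V_1}{m}-\Gamma_D+o(m^{-1}).$$

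**Proof:** Apply Lemma A.1 to the second order Taylor remainders of $R$ and $V$. This gives the formula for $ER(U)$. It also gives the formula for $T_3$, because $T_3=EV(U)-\Gamma_D$.

Let $P_i$ be the homogeneous Taylor term of $R$ of degree $i$. Then

$$\{R(u)-R(0)\}\{R(u')-R(0)\}=\sum_{i,i'\ge1,\ i+i'\le4}P_i(u)P_{i'}(u')+o((|u|+|u'|)^4).$$

The remainder has at most quartic growth. By Lemma A.1 its expectation at $(U,U')$ is $o(m^{-2})$. When the polynomial terms are expanded in the $X_i$, only products in which every index occurs at least twice have nonzero mean. Counting these gives

$$EP_1(U)P_1(U')=\alpha r/m,$$
$$2EP_1(U)\{P_2(U')+P_3(U')\}=A_1r/m^2+O(m^{-3}),$$
$$EP_2(U)P_2(U')=(\lambda^2+A_2r^2)/m^2+O(m^{-3}).$$

Add these and subtract $\{ER(U)-R(0)\}^2=\lambda^2/m^2+o(m^{-2})$. ∎

**Proposition 3.3** We have

$$2T_2=\frac{2\beta}{m}+\frac{B_1+B_2r}{m^2}+o(m^{-2}).$$

**Proof:** Put $\varepsilon=1/m$ and $W=U-\varepsilon X$. The pair $(W,U')$ is independent of $Z$, so $T_2=E\Psi_\varepsilon(W,U')$, where

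$$\Psi_\varepsilon(w,u)=E[\{R(w+\varepsilon X)-R(w)\}g(u,Z)].$$

Assumption 1 gives $|\Psi_\varepsilon(w,u)|\le C(1+|w|^2)(1+|u|^2)$. By Lemma A.1 we may restrict to $|W|,|U'|\le\delta$, with an error $o(m^{-2})$.

For $|w|\le\delta$, the quantity

$$\varepsilon^{-2}\{R(w+\varepsilon x)-R(w)-\varepsilon R'(w)[x]\}$$

is at most $C|x|^2$ in absolute value. This follows from Taylor's theorem if $\varepsilon|x|\le\delta$, and from the growth bound otherwise. The quantity tends to $\frac12R''[x,x]$ as $(\varepsilon,w)\to0$.

By Assumption 3, $g(u,Z)\to\ell$ in probability as $u\to0$. Since $EG|X|^2<\infty$, dominated convergence gives

$$\Psi_\varepsilon(w,u)=\varepsilon R'(w)[c(u)]+\varepsilon^2\{\tfrac12E\ell R''[X,X]+o(1)\}. \tag{3.2}$$

The $o(1)$ is bounded for $|w|,|u|\le\delta$ and tends to 0 as $(\varepsilon,w,u)\to0$. Its restricted expectation at $(W,U')$ therefore tends to 0.

Now expand $R'(w)[c(u)]$ to second order and apply Lemma A.1. The sums $W$ and $U'$ share $Y$ terms, so the restricted expectation of $R'(W)[c(U')]$ is

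$$\beta+\frac1m\Big\{\tfrac12ER'''[c(0),X,X]+\tfrac12ER'[c''[X,X]]+rER''[X,MX]\Big\}+o(m^{-1}).$$

Substitute this in (3.2) and use $c(0)=E\ell X$. ∎

The term $T_4$ is harder, because each of two observations moves the fit that is evaluated at the other. For the 0–1 loss, the Cauchy–Schwarz inequality applied to these two increments gives only $O(1/m)$. That is as large as the leading term of the variance. The true order is smaller.

**Proposition 3.4** The operator $M$ is of trace class, and $T_4=\operatorname{tr}(M^2)/m^2+o(m^{-2})$.

The proof is in Appendix B. We can now state the main result.

**Theorem 3.1** Under Assumptions 1–3, as $m\to\infty$, uniformly in $n>m$ and in the design,

$$\begin{aligned}\operatorname{Var}(\hat\mu)={}&\frac{\tau^2}{n}+e\operatorname{Var}\Big(\frac{\eta}{m}-\frac{\ell}{n_2}\Big)+\frac1{n_2^2}E\Big[Y^*\Big(\frac{V_1}{m}-\Gamma_D\Big)\Big]\\&+\frac1{m^2}E\big[A_1r+A_2r^2+q(B_1+B_2r)+q^2\operatorname{tr}(M^2)\big]+o\Big(\frac1{m^2}+\frac{EY^*}{mn_2^2}\Big).\end{aligned} \tag{3.3}$$

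Suppose in addition that $u\mapsto g(u,\cdot)$ is differentiable at 0 as a map into $L^2$, with derivative $\dot g$. Then, uniformly in $D$,

$$\Gamma_D=\frac{D}{m^2}E\|\dot g[X]\|_{L^2}^2+o(m^{-1}). \tag{3.4}$$

**Proof:** Insert Propositions 3.2–3.4 in (3.1) and average over $Y$. The leading terms sum to

$$\frac{\alpha EY}{m^2}+\frac{2\beta ED}{mn_2}+\frac{V_0EY^*}{n_2^2}.$$

By (2.1), this equals the first two terms of (3.3). The remaining terms and the remainder are read off directly.

For (3.4), differentiability gives

$$\|g(u,\cdot)-g(u',\cdot)\|_{L^2}^2=\|\dot g[u-u']\|_{L^2}^2+o((|u|+|u'|)^2).$$

Apply Lemma A.1, and note that $m(U-U')$ is a signed sum of $2D$ independent copies of $X$. ∎

Proposition 3.5 below evaluates $\Gamma_D$ for the 0–1 loss.

**Remark 1:** The remainder in (3.3) is $o(m^{-2})$ for all nearly balanced designs. The same holds under complete random selection if $m=O(Jn_2)$.

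**Remark 2:** For two independent splits, Theorem 3.1 of Markatou et al. (2005) gives the leading covariance $(V_0+\alpha)/n$. This omits $2\beta/n$, which arises when a test point of one split is a training point of the other. For $L(u,x)=(u+1-x)^2$ and standard normal data, their formula gives $10/n$, and the correct value is $2/n$. The term $2\beta$ already appears in Austern and Zhou (2020) and O'Connell and Speiser (2026).

**Corollary 3.1** Under Assumptions 1–3, put $s=1/(k-1)$. For one run of $k$-fold cross-validation, uniformly in $2\le k\le n$,

$$\operatorname{Var}(\hat\mu)=\frac{\tau^2}{n}+\frac{(1+s)\{A_1+B_1+V_1+\operatorname{tr}(M^2)\}+(1-s^2)B_2+(1+s^3)A_2}{n^2}+o(n^{-2}). \tag{3.5}$$

**Proof:** Here $n/m=1+s$ and $e=0$. With probability $s/(1+s)$ we have $r=1$, $q=0$ and $\Gamma_D=0$. Otherwise $r=1-s$, $q=1$ and $Y^*=0$. Substitute in (3.3). ∎

### 3.2 The Classification Case

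We describe a classifier through a coordinate $\xi$ that crosses its decision boundary. The label and the other coordinates are collected in $\omega$. Section 4.3 verifies the following condition for standard rules.

**Assumption 4.** The loss takes the values 0 and 1. The observation can be written as $Z=(\xi,\omega)$, where $\xi$ is real with conditional density $f(\xi\mid\omega)$. For $|u|<4\delta$,

$$L(u,Z)=l_0(\omega)+l_1(\omega)\,1\{\xi\le b(u,\omega)\},\qquad l_1\in\{-1,0,1\}.$$

The function $b$ has three continuous derivatives in $u$, bounded by $\Lambda_1(\omega)\ge1$. The functions $f$ and $\psi$ have two continuous derivatives in $\xi$. The functions $(1+|\psi|)^2f$, $f$ and $\psi f$, and the first two $\xi$-derivatives of $f$ and $\psi f$, are bounded in norm by $\Lambda_2(\omega)$. Finally, $\Lambda=|l_1|\Lambda_1^3\Lambda_2$ is integrable.

Put $F(u,\omega)=l_1(\omega)P(\xi\le b(u,\omega)\mid\omega)$, and let $F'_\omega,F''_\omega$ be its derivatives at $u=0$. In the next definitions, $X_i,X_i'$ are copies of $X$, and $\Xi,\Xi'$ are centered Gaussian vectors with the covariance of $X$. All are independent of each other and of $\omega$. Set

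$$\sigma(\omega)^2=E(F'_\omega[X_1]^2\mid\omega),\qquad \kappa=\pi^{-1/2}E\sigma(\omega), \tag{3.6}$$

$$\kappa_D=\tfrac12E\Big|\sum_{i=1}^DF'_\omega[X_i-X_i']\Big|,\qquad \kappa_*=\tfrac12E\big[|F''_\omega[\Xi,\Xi']|\,1\{\sigma(\omega)=0\}\big].$$

Thus $\sqrt\pi\,\kappa$ integrates, along the decision boundary, the density of the data times the asymptotic standard deviation of the boundary's position.

**Proposition 3.5** Assumptions 1 and 4 imply Assumptions 2 and 3. Moreover $\sup_D|\kappa_D-\kappa\sqrt D|<\infty$, and uniformly in $D$,

$$\Gamma_D=\frac{\kappa_D+\kappa_*\sqrt{1-r^2}-\alpha(1-r)}{m}+o(m^{-1}). \tag{3.7}$$

**Proof:** Let $\chi$ be $1$, $\psi$ or $\phi\circ\psi$. Then

$$E[\chi(Z)\{L(u,Z)-L(0,Z)\}]=E\Big[l_1(\omega)\int_{b(0,\omega)}^{b(u,\omega)}\chi(\xi,\omega)f(\xi\mid\omega)\,d\xi\Big].$$

The required derivatives of the integrand are continuous and bounded by $C\Lambda$. Together with $V=R(1-R)$, this proves Assumption 2. The loss can change within distance $\varepsilon$ of $u$ only if $l_1\ne0$ and $|\xi-b(u,\omega)|\le\Lambda_1\varepsilon$. Hence Assumption 3 holds with the constant $2E\Lambda$.

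Given $\omega$, the variables $F'_\omega[X_i-X_i']$ have variance $2\sigma(\omega)^2$. Lemma A.2 therefore gives $|\kappa_D-\kappa\sqrt D|\le CE\Lambda$.

For $u,u'$ in the ball,

$$E\{g(u,Z)-g(u',Z)\}^2=E|F(u,\omega)-F(u',\omega)|-\{R(u)-R(u')\}^2.$$

Put $h=U-U'$ and $\bar U=(U+U')/2$, and take $\omega$ independent of them. Expand $F$ to second order and $R$ to first order. Lemma A.1 gives

$$2\Gamma_D=E\big|F'_\omega[h]+F''_\omega[\bar U,h]\big|-2\alpha(1-r)/m+o(m^{-1}).$$

Since $E|F'_\omega[h]|=2\kappa_D/m$, it remains to find the mean of

$$Q=m\big(|F'_\omega[h]+F''_\omega[\bar U,h]|-|F'_\omega[h]|\big).$$

We have $|Q|\le C\Lambda m|\bar U||h|$. Thus $Q$ is uniformly integrable given $\omega$, and $E(|Q|\mid\omega)\le C\Lambda\sqrt{1-r}$. To prove uniformity it suffices to treat sequences along which $r\to\rho$. If $\rho=1$, then $EQ\to0$.

Let $\rho<1$. Apply the central limit theorem in $\mathcal H$ to the sums over $S\cap S'$, $S\setminus S'$ and $S'\setminus S$. It gives

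$$(\sqrt m\,\bar U,\sqrt m\,h)\Rightarrow\big(\sqrt{(1+\rho)/2}\;\Xi,\ \sqrt{2(1-\rho)}\;\Xi'\big).$$

If $\sigma(\omega)=0$, then $F'_\omega[h]=0$ almost surely, and $Q\Rightarrow\sqrt{1-\rho^2}\,|F''_\omega[\Xi,\Xi']|$.

If $\sigma(\omega)>0$, then $|F'_\omega[h]|>|F''_\omega[\bar U,h]|$ with probability tending to one. Hence

$$Q\Rightarrow\sqrt{1-\rho^2}\,\operatorname{sign}(F'_\omega[\Xi'])\,F''_\omega[\Xi,\Xi'].$$

This limit has mean zero, because $\Xi$ is centered and independent of $\Xi'$. Dominated convergence in $\omega$ now gives $EQ\to2\kappa_*\sqrt{1-\rho^2}$, which proves (3.7). ∎

The main part of $\Gamma_D$ is $\kappa\sqrt D/m$. The design therefore enters through the fractional moment

$$\Omega=\frac{E[Y^*\sqrt{m-Y}]}{mn_2^2}.$$

**Lemma 3.1** For two independent uniformly distributed training sets,

$$\Big|\frac{E[Y^*\sqrt D]}{mn_2^2}-\sqrt{\frac{n_2}{m}}\;n^{-3/2}\Big|\le\frac2{nm}.$$

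**Proof:** By symmetry, $E[Y^*\sqrt D]$ is $n_2^2/n$ times the mean of $\sqrt D$ given that index 1 lies in both test sets. Under this condition $D$ is hypergeometric, with mean $d=(n_2-1)m/(n-1)$ and variance at most $d$. If $d>0$, then $E|\sqrt D-\sqrt d|\le E|D-d|/\sqrt d\le1$. If $d=0$, then $D=0$. Finally $|d-mn_2/n|\le1$, so $|\sqrt d-\sqrt{mn_2/n}|\le1$. ∎

**Theorem 3.2** Under Assumptions 1 and 4, the expansion (3.3) holds with $\Gamma_D$ given by (3.7). In particular, the following hold as $m\to\infty$.

(a) For nearly balanced designs,
$$\operatorname{Var}(\hat\mu)=\frac{\tau^2}{n}-\kappa\Omega+O\Big(\frac1{nm}\Big)+o(m^{-2}).$$

(b) For $N$ independent uniformly random $k$-fold partitions, uniformly in $N\ge1$ and $2\le k\le n$,
$$\operatorname{Var}(\hat\mu)=\frac{\tau^2}{n}-\Big(1-\frac1N\Big)\frac{\kappa}{\sqrt{k-1}\;n^{3/2}}+O(n^{-2}).$$

(c) Under complete random selection, uniformly in $J$ and $n_2$,
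$$\operatorname{Var}(\hat\mu)=\frac{\tau^2}{n}+\frac{mn_2}{nJ}\operatorname{Var}\Big(\frac\eta m-\frac\ell{n_2}\Big)-\Big(1-\frac1J\Big)\sqrt{\frac{n_2}{m}}\,\frac{\kappa}{n^{3/2}}+O\Big(\frac1{m^2}+\frac1{Jmn_2}\Big).$$

**Proof:** Theorem 3.1 applies by Proposition 3.5, and $\Gamma_D=\kappa\sqrt D/m+O(1/m)$.

For nearly balanced designs, (2.1) gives $EY^*/n_2^2=O(1/n)$ and $Er+Eq=O(m/n)$. Since $0\le r,q\le1$, part (a) follows.

In (b), two splits of the same partition have $Y^*\sqrt D=0$. With probability $1-1/N$ the two splits come from different partitions, and Lemma 3.1 applies with $n_2/m=1/(k-1)$.

In (c), we have $D=0$ when $j=j'$, and Lemma 3.1 applies when $j\ne j'$. Also $EY^*=n_2/J+(1-1/J)n_2^2/n$, so $e=mn_2/(nJ)$. ∎

**Remark 3:** Let $\kappa>0$. For large $n$, two repetitions of 2-fold cross-validation, which need four fits, have smaller variance than any single $k$-fold run, including leave-one-out. For a fixed number $Nk$ of fits, the gain in (b) is greatest for the smallest $k$.

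**Remark 4:** Hoeffding components of bounded order contribute to $T_3$ a polynomial in $r$ of bounded degree. Our results give $T_3=V_0-\kappa\sqrt{(1-r)/m}+O(1/m)$. When $\kappa>0$, no fixed truncation of the Hoeffding expansion can therefore approximate $T_3$ uniformly to within $o(m^{-1/2})$.

**Plug-in estimation of the constants.** The constants displayed in Theorem 3.2(a)–(c) can be estimated from the 0–1 loss itself. Take three disjoint parts of the sample, each of size $n_0=\lfloor n/3\rfloor$. Let $W$ be the mean of $X$ over the first part, and $\hat R(u)$ the mean of $L(u,Z)$ over the second. With $\varepsilon=n_0^{-1/2}$, define for $i$ in the third part

$$\hat\ell_i=L(W,Z_i),\qquad\hat\eta_i=\{\hat R(W+\varepsilon(X_i-W))-\hat R(W)\}/\varepsilon .$$

Next, cut the first part into as many pairs of disjoint blocks of size $m_0=\lfloor\sqrt{n_0}\rfloor$ as possible. For each pair, compute the fraction of the second part on which the two fitted rules have different losses. Let $\hat\kappa$ be $\sqrt{m_0}/2$ times the average of these fractions.

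**Proposition 3.6** Under Assumptions 1 and 4, the sample covariance matrix of $(\hat\ell_i,\hat\eta_i)$ converges in probability to the covariance matrix of $(\ell,\eta)$. Also $\hat\kappa\to\kappa$ in probability.

**Proof:** For $|w|\le\delta$ and every $h$, Assumption 3 gives $P(L(w+h,Z)\ne L(w,Z))\le C|h|$. Work on the event $|W|\le\delta$, whose probability tends to one.

Given $W$ and $Z_i$, the variance of $\hat\eta_i$ is at most $C|X_i-W|/(n_0\varepsilon)$. Its conditional mean is bounded by $C|X_i-W|$ and converges in probability to $R'[X_i]$. So $\hat\eta_i-R'[X_i]\to0$ in mean square on this event. The same holds for $\hat\ell_i-L(0,Z_i)$. The first assertion follows from the law of large numbers.

For a pair of blocks with means $U,U'$, let $p$ be the conditional probability of different losses. These probabilities are independent across pairs. We have $p\le C(|U|+|U'|)$, so $Ep^2=O(1/m_0)$. Proposition 3.5 with $D=m=m_0$ gives $Ep=2\kappa/\sqrt{m_0}+O(1/m_0)$. Hence the average of $\sqrt{m_0}\,p/2$ converges to $\kappa$. Replacing probabilities by frequencies adds a centered error with variance at most $m_0Ep/n_0\to0$. ∎

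### 3.3 The Size of the Training Set

Small training sets increase $\Omega$, but they also increase the bias. Let $\bar X_n$ be the mean of all $n$ observations. Then $R(\bar X_n)$ is the actual error rate of the rule fitted to the whole sample. We consider

$$\mathrm{MSE}=E\{\hat\mu-R(\bar X_n)\}^2 .$$

**Proposition 3.7** Under Assumptions 1 and 4, for nearly balanced designs with $m\to\infty$,

$$\mathrm{MSE}=\frac{V_0}{n}-\kappa\Omega+\frac{\lambda^2}{m^2}+o(m^{-2}+n^{-3/2}).$$

**Proof:** A bar denotes an average over the whole sample. For a centered square integrable function $\chi$,

$$n\operatorname{Cov}(\hat\mu,\bar\chi)=E\Big[\{R(U)-R(0)\}\sum_{i\in S}\chi(Z_i)\Big]+E[g(U,Z^\circ)\chi(Z^\circ)].$$

First take $\chi=\eta$. The expansions

$$\{R(u)-R(0)\}P_1(u)=P_1(u)^2+P_1(u)P_2(u)+O(|u|^4),\qquad c(u)=c(0)+Mu+O(|u|^2)$$

hold for all $u$. They give $n\operatorname{Cov}(\hat\mu,\bar\eta)=\alpha+\beta+O(1/m)$.

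Next take $\chi=\ell$. Use $R(u)-R(0)=P_1(u)+O(|u|^2)$, the Cauchy–Schwarz inequality, and the convergence of $g(u,\cdot)$ to $\ell$ in $L^2$. They give $n\operatorname{Cov}(\hat\mu,\bar\ell)=\beta+V_0+o(1)$.

Since $\Omega=O(1/(n\sqrt m))$, Theorem 3.2(a) now yields

$$\operatorname{Var}(\hat\mu-\bar\eta)=\frac{V_0}{n}-\kappa\Omega+O\Big(\frac1{nm}\Big)+o(m^{-2}),\qquad \operatorname{Var}(\hat\mu-\bar\eta-\bar\ell)=o(n^{-1}+m^{-2}). \tag{3.8}$$

Let $\rho_n=R(\bar X_n)-R(0)-\bar\eta$. By Lemma A.1, $\rho_n-P_2(\bar X_n)$ has $L^2$ norm $o(1/n)$, and $\operatorname{Var}\rho_n=O(n^{-2})$. Also $\operatorname{Cov}(\bar\ell,P_2(\bar X_n))=n^{-2}E\ell P_2(X)$. With the second part of (3.8), these facts give

$$\operatorname{Cov}(\hat\mu-\bar\eta,\rho_n)=o(n^{-3/2}+1/(nm)).$$

By Proposition 3.2, the squared bias is $\lambda^2/m^2+O(1/(nm))+o(m^{-2})$. Add it to $\operatorname{Var}(\hat\mu-\bar\eta-\rho_n)$, and use $1/(nm)\le n^{-1/4}(m^{-2}+n^{-3/2})$. ∎

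The comparison with leave-one-out in Remark 3 therefore holds for the mean squared error as well.

**Theorem 3.3** Let Assumptions 1 and 4 hold, with $\kappa>0$ and $\lambda\ne0$. Put $x_*=(4\lambda^2/\kappa)^{2/3}$. Every sequence of designs with $m\to\infty$ satisfies

$$\mathrm{MSE}\ge\frac{V_0}{n}-\Big(\frac{3\kappa}{4\sqrt{x_*}}+o(1)\Big)n^{-4/3}. \tag{3.9}$$

Equality requires $m\sim x_*n^{2/3}$. It is attained with $J=\lfloor n^{1/3}/x_*\rfloor$ disjoint training sets of size $m=\lfloor n/J\rfloor$. If $ER(\bar X_m)\ne R(0)$ for every $m$, the restriction $m\to\infty$ can be dropped.

**Proof:** We first use the Rao–Blackwell argument for exhaustive cross-validation (see Fuchs et al., 2013). Averaging $\hat\mu$ over all permutations of the sample gives the exhaustive estimator with the same $m$. The target $R(\bar X_n)$ is invariant under permutations. By Jensen's inequality, the averaging does not increase the MSE.

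The exhaustive design has $e=0$, and so $\Omega\le1/(n\sqrt m)$. With $x=m/n^{2/3}$, Proposition 3.7 gives

$$n^{4/3}(\mathrm{MSE}-V_0/n)\ge-\kappa x^{-1/2}+(\lambda^2+o(1))x^{-2}+o(1).$$

The function $-\kappa x^{-1/2}+\lambda^2x^{-2}$ tends to $+\infty$ at 0 and to 0 at infinity. Its unique minimum is $-3\kappa/(4\sqrt{x_*})$, attained at $x_*$. This proves (3.9) and the necessary condition for equality.

For the stated design, $EY=m/J$. Hence $e=m(n-Jm)/(Jn)\le m/n$, and the design is nearly balanced. Two distinct splits have $D=m$ and $Y^*=n-2m$, so

$$\Omega=\Big(1-\frac1J\Big)\frac{n-2m}{\sqrt m\,(n-m)^2}\sim\frac1{n\sqrt m}.$$

Proposition 3.7 now gives equality in (3.9).

Under the last condition of the theorem, the bias stays away from zero along any subsequence on which $m$ is bounded. Along such a subsequence (3.9) holds and equality is impossible. ∎

## 4. Examples

We first compare (3.5) with two exact calculations, and then turn to classifiers.

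### 4.1 Square Error Loss

Let $L(u,x)=(u-x)^2$, with standard normal data. Then $\tau^2=2$, $A_1=0$, $A_2=2$, $B_1=4$, $B_2=-8$, $V_1=4$ and $M=-2$. The coefficient of $n^{-2}$ in (3.5) is $6+12s+8s^2+2s^3$.

Here $n\hat\mu$ is distributed as $\chi^2_{n-k}+(1+s)^2\chi^2_{k-1}$, with independent terms. Its variance gives exactly the same coefficient.

### 4.2 Absolute Error Loss

Let $L(u,x)=|u-x|$. Suppose that $EX^4<\infty$ and that $X$ has a continuously differentiable density $f$ near 0. Then $R''(u)=2f(u)$, $c''(u)=2uf(u)$ and $V(u)=EX^2+u^2-R(u)^2$. The loss is Lipschitz and is almost surely differentiable at each $u$ near 0. Assumptions 1–3 and (3.4) follow.

For standard normal data, $A_1=0$, $A_2=1/\pi$, $B_1=M^2=2/\pi$, $B_2=-4/\pi$ and $V_1=1-2/\pi$. Thus $k$-fold cross-validation has

$$\operatorname{Var}(\hat\mu)=\frac{1-2/\pi}{n}+\frac1{n^2}\Big\{1+s+\frac{s^3+4s^2+2s-1}{\pi}\Big\}+o(n^{-2}).$$

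The leave-one-out estimator is $n/(n-1)$ times the mean absolute deviation about the sample mean. By the classical formula for that statistic (Fisher, 1920), its variance is

$$\frac{2}{\pi(n-1)}\Big\{\frac\pi2+\sqrt{n(n-2)}-n+\arcsin\frac1{n-1}\Big\}.$$

Both expressions give $1-1/\pi$ as the coefficient of $n^{-2}$.

### 4.3 Classification

Let $Z=(t,y)$, with features $t\in\mathbb R^d$ and label $y\in\{0,1\}$. Suppose that the class densities have two continuous derivatives. Suppose also that they and these derivatives decay faster than every power of $|t|$. Let $\psi$ be twice continuously differentiable in $t$, with polynomial bounds on it and its derivatives.

**Linear rules.** Predict 1 when $\theta_0(u)+\sum_i\theta_i(u)t_i>0$, where $\theta$ has three continuous derivatives near 0 and the limiting slope is nonzero. Choose coordinates so that $\theta_1(0)>0$. Assumption 4 holds with

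$$\xi=t_1,\qquad\omega=(t_2,\dots,t_d,y),\qquad b=-\Big(\theta_0+\sum_{i\ge2}\theta_it_i\Big)\Big/\theta_1 .$$

Taking $\psi$ to be the monomials of degree at most two in $(t,y)$ covers the nearest centroid rule, linear discriminant analysis, and least squares and ridge classifiers.

Ridge-penalized logistic regression with bounded features and a fixed penalty on all coefficients is also covered. Let $\psi(z)$ be the logistic loss as a function of $\theta$, on a ball whose interior contains all possible minimizers. Regard it as an element of a Sobolev Hilbert space embedded in $C^4$. It takes values in a compact set, and the implicit function theorem shows that the minimizer is a $C^3$ function of the mean.

**Curved boundaries.** Suppose that the features are bounded and that the rule is the sign of a score which is $C^3$ in $(u,t)$. Suppose also that at $u=0$ the $t$-gradient of the score does not vanish on its zero set. The implicit function theorem covers the support by finitely many boxes. In each box, for small $u$, either the decision is constant or the boundary is a graph. Draw a box according to a smooth partition of unity and include its index in $\omega$. Assumption 4 follows.

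This applies to quadratic discriminant analysis. It also applies to kernel ridge classification with a smooth kernel and a fixed penalty, where $\psi=(K_t\otimes K_t,(2y-1)K_t)$ and $K_t$ is the feature map.

**Explicit constants.** Take equally likely classes $N(-1,1)$ and $N(1,1)$, and put the threshold at the training mean. This is the rule considered in Section 4.4 of Markatou et al. (2005), here with equal class probabilities. We have

$$\eta=0,\qquad\tau^2=V_0\approx0.1335,\qquad\kappa=\frac{\exp(-1/2)}{\pi},\qquad\lambda=\frac{\exp(-1/2)}{\sqrt{2\pi}}.$$

Relative to leave-one-out, five repetitions of 2-fold cross-validation reduce the variance by a fraction asymptotic to $1.16\,n^{-1/2}$. Since $R(u)>R(0)$ for $u\neq0$, Theorem 3.3 applies to all designs. The optimal training size is asymptotic to $1.14\,n^{2/3}$. It reduces the MSE of leave-one-out by a fraction asymptotic to $1.02\,n^{-1/3}$. These three constants are rounded.

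## 5. Discussion and Conclusion

Moment approximation can be carried through order $n_1^{-2}$ when the loss is smooth only in expectation. For a single $k$-fold run, discontinuous and smooth losses obey the same formula (3.5). They differ once an observation is tested by several fits. Averaging those fits smooths the jump in the loss, and the variance falls by $\kappa\Omega$. This favors few folds, repetition, and small training sets.

The results are asymptotic, for a fixed distribution and a rule that is a fixed function of a mean. They do not cover growing dimension, nearest neighbor rules, or designs stratified by the labels. The error in estimating $\tau^2/n$ can be as large as the $n^{-3/2}$ term or larger. That term is therefore most useful for comparing balanced designs, where $\tau^2/n$ cancels. Choosing the optimal training size from the data would also require an estimate of $\lambda$, which we have not studied.

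## Appendix A.

**Lemma A.1** Suppose that $EX=0$ and $E|X|^4<\infty$. Let each of $W,W'$ be $m^{-1}$ times a sum of at most $m$ distinct $X_i$. Then $E|W|^4=O(m^{-2})$.

Let $0\le a\le4$, and let $H$ be measurable with $|H(u,u')|\le C(1+|u|+|u'|)^4$. If $H(u,u')=o((|u|+|u'|)^a)$ at the origin, then $E|H(W,W')|=o(m^{-a/2})$, uniformly in the two index sets.

**Proof:** Expanding the fourth power gives $m^2E|W|^4\le3E|X|^4$.

Write $X$ as the sum of a bounded centered vector and a centered vector with arbitrarily small fourth moment. For the bounded part, $\sqrt m|W|$ has uniformly bounded moments of every order, by the bounded differences inequality. For the other part we use the fourth moment bound. Hence the variables $m^2|W|^4$ are uniformly integrable.

Put $T=|W|+|W'|$. For each $t>0$ there are $d>0$ and $C_d$ such that

$$|H(W,W')|\le tT^a+C_dT^41\{T>d\}.$$

The first term has mean at most $Ctm^{-a/2}$. The second has mean $o(m^{-2})$, by uniform integrability. Let $t\to0$. ∎

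**Lemma A.2** Under Assumption 1, let $v\in\mathcal H$, $\xi_i=\langle v,X_i-X_i'\rangle$ and $\nu^2=E\xi_1^2$. There is a constant $C$, independent of $v$ and $D$, such that

$$\Big|E\Big|\sum_{i=1}^D\xi_i\Big|-\nu\sqrt{2D/\pi}\Big|\le C|v|.$$

**Proof:** We may assume $\nu>0$ and $D\ge1$. The mean central limit theorem (Goldstein, 2010) states that the Wasserstein-1 distance between $\sum_i\xi_i/(\nu\sqrt D)$ and a standard normal variable is at most $E|\xi_1|^3/(\nu^3\sqrt D)$. The left side is therefore at most $E|\xi_1|^3/\nu^2$.

If $X$ is bounded, this ratio is at most $\sup|\xi_1|\le C|v|$. In finite dimension, project $v$ on the range of the covariance matrix of $X$. On that range $\nu^2\ge|v|^2/C$ and $E|\xi_1|^3\le C|v|^3$. ∎

## Appendix B.

**Proof of Proposition 3.4:** Put $\varepsilon=1/m$, $W=U-\varepsilon X$ and $W'=U'-\varepsilon X'$. The pair $(W,W')$ is independent of $(Z,Z')$. Hence $T_4=E\Phi_\varepsilon(W,W')$, where

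$$\Phi_\varepsilon(w,w')=E[g(w+\varepsilon X,Z')\,g(w'+\varepsilon X',Z)].$$

Assumption 1 gives $|\Phi_\varepsilon(w,w')|\le C(1+|w|^2)(1+|w'|^2)$. By Lemma A.1, the event $\max(|W|,|W'|)>\delta$ contributes $o(m^{-2})$. Also $(W,W')\to0$ in probability, uniformly in $Y$. It therefore suffices to prove that $\varepsilon^{-2}\Phi_\varepsilon(w,w')$ is bounded for $|w|,|w'|\le\delta$, and that it tends to $\operatorname{tr}(M^2)$ as $(\varepsilon,w,w')\to0$.

Write $\operatorname{osc}(u,t;z)=\sup_{|h|\le t}|g(u+h,z)-g(u,z)|$. Assumption 3 also bounds the increments of $R$, so

$$E[(1+|X|)^2\operatorname{osc}(u,t;Z)]\le Ct\qquad(|u|\le2\delta,\ t\le\delta). \tag{B.1}$$

*Step 1: increments.* Put

$$\Delta=g(w+\varepsilon X,Z')-g(w,Z'),\qquad\Delta'=g(w'+\varepsilon X',Z)-g(w',Z).$$

Then $\Phi_\varepsilon=E\Delta\Delta'$, because each of the three additional products has mean zero on integrating $Z$ or $Z'$.

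*Step 2: large observations.* Assumption 1 gives

$$|\Delta\Delta'|\le CG(Z)(1+\varepsilon^2|X|^2)\,G(Z')(1+\varepsilon^2|X'|^2).$$

The event $\max(|X|,|X'|)>\delta/\varepsilon$ thus contributes to $E|\Delta\Delta'|$ at most

$$C\varepsilon^2E[G(Z)|X|^21\{|X|>\delta/\varepsilon\}]=o(\varepsilon^2).$$

For $a\ge0$, let $I_a$ be the set of $z$ with $2^a\le1+|\psi(z)|<2^{a+1}$ and $|\psi(z)|\le\delta/\varepsilon$. Put $t_a=\min(\delta,2^{a+1}\varepsilon)$. If $Z\in I_a$ and $Z'\in I_{a'}$, then

$$|\Delta\Delta'|\le\operatorname{osc}(w,t_a;Z')\operatorname{osc}(w',t_{a'};Z).$$

The two factors on the right are independent. By (B.1), this pair of sets contributes at most

$$C(2^a\varepsilon4^{-a'})(2^{a'}\varepsilon4^{-a})=C\varepsilon^22^{-a-a'}.$$

Summing over $a,a'$ proves the required boundedness. It also shows that, for $K\ge1$,

$$E[|\Delta\Delta'|\,1\{\max(|X|,|X'|)>K\}]\le C\varepsilon^2/K+o(\varepsilon^2). \tag{B.2}$$

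Here and below $C$ does not depend on $K$.

*Step 3: discretization.* Fix $K\ge1$. By Assumption 1, the set of values of $X$ with norm at most $K$ is totally bounded. Choose a finite $(2K^2)^{-1}$-net $\{x_a\}$ in it, and put

$$\chi_a(x)=(2-2K^2|x-x_a|)_+,\qquad\phi_a=\chi_a\Big/\max\Big(1,\sum_{a'}\chi_{a'}\Big).$$

Each $\phi_a$ is continuous and vanishes when $|x-x_a|\ge K^{-2}$. The sum of the $\phi_a$ is at most 1, and it equals 1 at $X$ when $|X|\le K$. By (B.2),

$$\Big|\Phi_\varepsilon-\sum_{a,a'}E[\phi_a(X)\phi_{a'}(X')\Delta\Delta']\Big|\le C\varepsilon^2/K+o(\varepsilon^2).$$

Let $\varepsilon(K+1)\le\delta$, and define

$$\Delta_a=g(w+\varepsilon x_a,Z')-g(w,Z'),\qquad\Delta'_{a'}=g(w'+\varepsilon x_{a'},Z)-g(w',Z).$$

Where $\phi_a(X)\phi_{a'}(X')>0$, we have

$$\begin{aligned}|\Delta\Delta'-\Delta_a\Delta'_{a'}|\le{}&\operatorname{osc}(w+\varepsilon x_a,\varepsilon K^{-2};Z')\operatorname{osc}(w',\varepsilon(K+1);Z)\\&+\operatorname{osc}(w,\varepsilon K;Z')\operatorname{osc}(w'+\varepsilon x_{a'},\varepsilon K^{-2};Z).\end{aligned}$$

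Multiply by $\phi_a(X)\phi_{a'}(X')$. In the first term, sum over $a'$, integrate $Z'$, sum over $a$, and integrate $Z$, in this order. By (B.1) the result is at most $C\varepsilon K^{-2}\cdot\varepsilon(K+1)\le C\varepsilon^2/K$. The second term is handled symmetrically.

The remaining expectations factor. With $f_a(u)=E[\phi_a(X)g(u,Z)]$,

$$E[\phi_a(X)\phi_{a'}(X')\Delta_a\Delta'_{a'}]=\{f_{a'}(w+\varepsilon x_a)-f_{a'}(w)\}\{f_a(w'+\varepsilon x_{a'})-f_a(w')\}.$$

Each $f_a$ is continuously differentiable by Assumption 2. Let $v_a$ be its gradient at 0, and put $M_Kh=\sum_a\langle v_a,h\rangle x_a$. After division by $\varepsilon^2$, the sum of these products tends to

$$\sum_{a,a'}\langle v_{a'},x_a\rangle\langle v_a,x_{a'}\rangle=\operatorname{tr}(M_K^2).$$

We have proved

$$\limsup_{(\varepsilon,w,w')\to0}\big|\varepsilon^{-2}\Phi_\varepsilon(w,w')-\operatorname{tr}(M_K^2)\big|\le C/K. \tag{B.3}$$

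*Step 4: identification of the limit.* The operator $M_K$ is the derivative at 0 of $E[\tilde Xg(u,Z)]$, where $\tilde X=\sum_a\phi_a(X)x_a$. We have

$$|\tilde X-X|\le K^{-2}+|X|1\{|X|>K\}\le(1+|X|)^2/K .$$

Hence (B.1) gives $\|M_K-M\|\le C/K$ in operator norm.

Choose unit vectors $u_a$ with $\langle v_a,u_a\rangle=|v_a|$. The trace norm of $M_K$ is at most

$$\sum_a|x_a||v_a|=\lim_{t\downarrow0}\frac1t\sum_a|x_a|\{f_a(tu_a)-f_a(0)\}\le\limsup_{t\downarrow0}\frac1tE[(1+|X|)\operatorname{osc}(0,t;Z)]\le C .$$

The trace norm is lower semicontinuous under convergence in operator norm. So $M$ is of trace class, with the same bound. Consequently

$$|\operatorname{tr}(M_K^2)-\operatorname{tr}(M^2)|=|\operatorname{tr}\{(M_K-M)(M_K+M)\}|\le C/K .$$

Letting $K\to\infty$ in (B.3) completes the proof. ∎
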